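# Scaling Laws for Nonlinear Transfer Learning with Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection is a form of transfer learning in which a kernel machine is trained on the outputs of a source model. When that kernel is nonlinear, it has not been known which targets projection learns, or from how many source classes and target examples. We answer this question for Gaussian source tasks built on an arbitrary representation, and for an arbitrary target. The risk is the error of the best polynomial that predicts the label from a noisy copy of the representation. The number of source classes sets the signal-to-noise ratio, and the number of target examples bounds the coefficients. The Laplace kernel attains this error and no regularized kernel improves on it, up to a constant factor in the classes, logarithmic factors in the examples, and an arbitrarily small additive term. For multilinear tasks spanning a space of dimension $D$, we obtain sharp exponents. Linear projection needs order $D$ classes, whereas nonlinear projection succeeds with $D^{1/2+\delta}$ classes and polynomially many examples. With $D^{1/2-\delta}$ classes, every regularized kernel needs $\exp(D^{\Omega(1)})$ examples. We also derive a logarithmic learning curve of the form seen in experiments.

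## 1 Introduction

Transfer learning reuses a model fitted to one task in order to solve another. Neural networks are usually reused through their hidden features, which kernel machines do not learn. Radhakrishnan, Ruiz Luyten, Prasad and Uhler [1] therefore proposed *projection*: train a second kernel machine on the source model's vector of predictions. With a Laplace kernel in the second stage, they found that projection helps even on targets unrelated to the source classes, and that accuracy grows logarithmically in the number of target examples. They sought laws relating performance to the numbers of source examples, source classes and target examples, and analyzed linear maps with isotropic inputs.

Other theory does not provide such laws for a nonlinear second stage. Guarantees for representation learning assume *task diversity*, which for linear source heads requires as many tasks as the representation has dimensions [2, 3]. Results with a nonlinear target head either keep this assumption or posit a regular relation between the source outputs and the target [4, 5, 6]. They do not determine when such a relation exists. Exact analyses of kernel regression, such as [7], rely on special input distributions, whereas the inputs here are a random image of an arbitrary distribution.

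In this work, we characterize the risk of nonlinear projection with no structural assumption on the representation or the target. The characterization has two parts.

- **Achievability.** From $c$ source classes and $n$ target examples, the Laplace kernel matches every polynomial denoiser that operates at signal-to-noise ratio of order $c$ and has squared coefficient norm nearly $n$.
- **Optimality.** Every projected predictor with a bounded, regularized kernel can be converted into such a denoiser.

Polynomial denoisers are studied as a model of efficient computation [8, 9], where a lower bound is evidence of computational hardness. Our result turns such bounds into unconditional lower bounds on the number of target examples. Connections between Gaussian measurements and denoising are familiar from compressed sensing [10, 11], and our achievability proof starts from the same back-projection. The converse requires a different argument, because a trained predictor can depend on the source tasks in an arbitrary way. We obtain it from a variance inequality of Bhattacharyya–Barankin type [12, 13].

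The formula shows that task diversity can be far more than projection needs. For multilinear tasks, roughly its square root suffices, and the number of target examples climbs an explicit staircase as the number of classes falls toward this threshold.

## 2 Results

We begin with the setting. Norms of vectors and tensors are Euclidean. Target examples $(x,y)$ are drawn from any distribution with $y\in\mathbb R$ and $\mathbb E y^2\le1$. We write $c$ for the number of source classes and $n$ for the number of target examples.

**Definition 1.** Let $h:\mathcal X\to\mathbb R^D$ be a representation with $\|h(x)\|^2\le\rho$. The **source output** on an example $x$ is
$$q=\hat f_s(x)=Wh(x)+\sqrt{1-\|h(x)\|^2}\;\xi\in\mathbb R^c .$$
The matrix $W\in\mathbb R^{c\times D}$ has independent $N(0,1)$ entries and is shared by all examples. The error $\xi\sim N(0,I_c)$ is drawn afresh for each example. Both are independent of each other and of the target examples.

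Thus the source tasks are independent draws from a Gaussian process with an arbitrary finite-rank covariance, and each is estimated with some error. If $\|h\|^2=\rho$, then $\rho$ is the squared correlation between an output and the task it estimates. Section 2.4 derives this model from a trained source machine.

Given a kernel $K$ on $\mathbb R^c$ and $\lambda\ge0$, the projected predictor is $\hat g\circ\hat f_s$, where
$$\hat g=\arg\min_g\sum_{i=1}^n(y_i-g(q_i))^2+\lambda\|g\|_K^2 .$$
For $\lambda=0$ we take the minimum norm solution. The risk is $\mathcal R(K,\lambda)=\mathbb E(y-\hat g(q))^2$, averaged over $W$, the training set and a test example.

A kernel is *admissible* if it is measurable, has a separable reproducing kernel Hilbert space, and satisfies $K(q,q)\le1$. It may be tailored to the distribution of $(h,y)$, but it is chosen before $W$ is drawn. The main example is the Laplace kernel on normalized outputs,
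$$K_L(q,q')=\exp\left(-\left\|\frac q{\|q\|}-\frac{q'}{\|q'\|}\right\|\right).$$

### 2.1 The scaling law of the projected predictor

**Definition 2.** For a polynomial $b(\theta)=\sum_j\langle B_j,\theta^{\otimes j}\rangle$ on $\mathbb R^D$ with symmetric tensors $B_j$, let $\|b\|_*^2=\sum_j\|B_j\|^2$ and
$$\mathcal E_s(b)=\mathbb E(y-b(h))^2+\sum_{l\ge1}\frac{\mathbb E\|\nabla^lb(h)\|^2}{l!\,s^l}.$$
The **scaling function** of the task is
$$\Phi(s,N)=\inf\{\mathcal E_s(b):\|b\|_*^2\le N\}.$$

This is a convex problem that involves neither $W$, a kernel, nor a sample. Its value is at most $1$ and is nonincreasing in both arguments.

To interpret it, let $Z\sim N(0,I_D)$, and let $P$ be the polynomial with $\mathbb EP(\sqrt s\,\theta+Z)=b(\theta)$. Then (Appendix A)
$$\mathcal E_s(b)=\mathbb E\big(y-P(\sqrt s\,h+Z)\big)^2. \tag{1}$$
In particular, $\mathrm{MMSE}_{\le k}(s):=\inf_{\deg b\le k}\mathcal E_s(b)$ is the low-degree estimation error of [8]. Our main result follows. The proof is given in Appendices B and C.

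**Theorem 1.** *For all $\rho,\varepsilon\in(0,1)$ there is a constant $C=C(\rho,\varepsilon)$ such that the following holds for every $D$, every distribution of $(h,y)$, every $n\ge2$ and every $c\ge C\log^2n$.*

*a) With $\lambda=20/\varepsilon$,*
$$\mathcal R(K_L,\lambda)\le\Phi\Big(\frac cC,\ \frac n{C\log^{3/2}n}\Big)+\varepsilon .$$

*b) If $K$ is admissible and $\lambda\ge\varepsilon$, or if $K=K_L$ and $\lambda\ge0$, then*
$$\mathcal R(K,\lambda)\ge\Phi\big(Cc,\ Cn\log^{1/2}n\big)-\varepsilon\quad\text{and}\quad\mathcal R(K,\lambda)\ge\mathrm{MMSE}_{\le C\log n}(Cc)-\varepsilon .$$

*c) If $\rho\le\varepsilon/10$, then $c/C$ and $Cc$ can be replaced by $(1-\varepsilon)c$ and $(1+\varepsilon)c$.*

**Remarks.** Without its derivative terms, $\Phi(s,N)$ is the approximation error of a norm-bounded kernel machine that sees $h$ itself, with kernel $(1-\langle h,h'\rangle)^{-1}$. The derivative terms are therefore the cost of seeing only $c$ outputs.

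Parts a and b together show that the kernel family used in [1] is nearly optimal on every task. With $O(c)$ classes and $O(n\log^2n)$ examples, $K_L$ comes within $2\varepsilon$ of any predictor in part b. Our loss is a sum over examples, so $\lambda\ge\varepsilon$ corresponds to a ridge as small as $\varepsilon/n$ for the averaged loss.

Part c shows that for weak source models the signal-to-noise ratio equals $c$ to leading order.

### 2.2 Projection with polynomials of fixed degree

The next result has no constraint on norms, so it also covers unregularized polynomial kernels with unlimited target data. Let $\mathcal A_k$ be the infimum of $\mathbb E(y-g_W(q))^2$ over polynomials $g_W$ of degree at most $k$ whose coefficients are arbitrary measurable functions of $W$. Put
$$\beta=\frac{1+\rho}{(1-\rho)^2}.$$

**Theorem 2.** *For $\rho<1$, every distribution of $(h,y)$ and $1\le k<c$,*
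$$\mathrm{MMSE}_{\le k}\big(\beta(c+2k)\big)\le\mathcal A_k\le\mathrm{MMSE}_{\le k}\Big(\frac{c-k}{1+\rho}\Big).$$

The proof is given in Appendix D.

### 2.3 Explicit laws in the number of classes and target examples

In this section $\rho\in(0,1)$ is fixed and $\mathcal R^\star=\inf_{\lambda\ge0}\mathcal R(K_L,\lambda)$.

**The square-root law.** Consider tasks that are multilinear in $p$ groups of latent attributes, such as those of a drug and a cell line. Fix $p\ge2$, let $u^{(1)},\dots,u^{(p)}$ be independent and uniform on $\{\pm1\}^r$, and set
$$D=r^p,\qquad\chi=u^{(1)}\otimes\dots\otimes u^{(p)},\qquad h=\sqrt{\rho/D}\,\chi,\qquad y=\langle T,\chi\rangle,$$
where $T$ is any tensor of norm one. The zero predictor has risk $1$. We say that *projection fails* if $\mathcal R^\star\to1$ and $\liminf\mathcal R(K,\lambda)\ge1$ for every fixed $\lambda>0$ and every sequence of admissible kernels.

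**Corollary 1.** *Let $r\to\infty$ and $c=\lceil D^\gamma\rceil$. For $\gamma>1/2$, let $m$ be the least positive integer with $\gamma>m/(2m-1)$.*

*a) If $\gamma>1/2$ and $n=\lceil D^\nu\rceil$ with $\nu>m$, then $\mathcal R^\star\to0$.*

*b) If $\gamma>1/2$ is not of the form $i/(2i-1)$ for an integer $i$, and $n=\lceil D^\nu\rceil$ with $0<\nu<m$, then projection fails.*

*c) If $0<\gamma<1/2$, there is $a>0$ such that projection fails for $2\le n\le\exp(D^a)$.*

The proof is given in Appendix E. The first steps of the staircase are as follows.

| Source classes $c=D^\gamma$ | Target examples needed |
|---|---|
| $\gamma>1$ | $D^{1+o(1)}$ |
| $2/3<\gamma<1$ | $D^{2+o(1)}$ |
| $3/5<\gamma<2/3$ | $D^{3+o(1)}$ |
| $\vdots$ | $\vdots$ |
| $\gamma<1/2$ | at least $\exp(D^a)$ |

Here $\mathrm{MMSE}_{\le1}(s)=(1+\rho s/D)^{-1}$, so by Theorem 2 linear projection learns nothing when $\gamma<1$.

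For $p\ge3$, part c includes cases in which the outputs contain the representation. Maximizing $\langle\theta,W^\top q\rangle$ over the at most $2^{pr}$ values of $h$ recovers $h$ with vanishing error once $c\gg r$, by a union bound. Kernels instead stop at $r^{p/2}$, the conjectured computational threshold of tensor PCA [14].

**A logarithmic law.** Zipf-distributed features are a known mechanism for slow learning curves [15]. The next result shows that projection follows such a curve far beyond $n=c$. Let $J\in\{1,\dots,D\}$ have $\mathbb P(J=i)\propto1/i$, and let $\sigma$ be an independent uniform sign. Set $h=\sqrt\rho\,\sigma e_J$ and $y=\sigma t_J$, for any $t\in\{\pm1\}^D$.

**Corollary 2.** *Let $D\to\infty$ and $c=\lceil D^\gamma\rceil$ for any fixed $\gamma>0$. Uniformly for $2\le n\le D$,*
$$\mathcal R^\star=1-\frac{\log n}{\log D}+o(1).$$

The proof is given in Appendix F.

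### 2.4 Dependence on the number of source examples

We now obtain Definition 1 from a trained source machine, in the proportional regime considered in [1]. Suppose each input has features $\psi=(h_0,z)$. Here $h_0\in\mathbb R^D$ is a unit vector, and $z\sim N(0,I_d)$ consists of irrelevant features, independent of $h_0$ and the labels. The distribution of $h_0$ may differ between source and target, and we assume $\mathbb Eh_0h_0^\top\succ0$ on the source. The source labels are $Wh_0$ plus independent $N(0,\tau^2I_c)$ noise, with $\tau>0$.

**Proposition 1.** *Let $\hat f_s$ be unregularized kernel regression with kernel $\langle\psi,\psi'\rangle$ on $n_s$ source examples. Fix $D,c,n$ and $\lambda>0$, and let $d\to\infty$ with $n_s/d\to S>1$. The risk of projection with $K_L$ converges to $\mathcal R(K_L,\lambda)$ for*
$$h=\sqrt\rho\,h_0,\qquad\rho=\frac{S-1}{S-1+\tau^2}.$$

The proof is given in Appendix G. With Theorem 1, this gives a law in all of $n_s$, $c$ and $n$.

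For example, taking $\tau^2\propto c$ is a Gaussian stand-in for dividing a fixed dataset among more classes. Then $\rho\to0$ as $c\to\infty$. Since $|b(h)-b(0)|^2\le\|b\|_*^2\,\rho/(1-\rho)$, Theorem 1b shows that for fixed $n$ any advantage over a constant predictor eventually disappears. This is consistent with the finding in [1] that adding classes at fixed $n_s$ can hurt.

## 3 Discussion

We showed that nonlinear projection is equivalent to polynomial denoising of the shared representation. Source classes supply signal-to-noise ratio, and target examples pay for the coefficients of the denoiser. We close with one consequence and the limits of the result.

**Target examples act like computation.** A kernel trained on $n$ examples can exploit only denoisers of degree $O(\log n)$. Wherever low-degree estimation of a representation is harder than Bayes estimation, kernel transfer inherits the gap.

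**Other source models.** Any kernel regressor is linear in its labels. If the rows of the source label matrix are i.i.d. centered Gaussian vectors, then, given the source inputs, $\hat f_s(x)=W\phi(x)$ for some map $\phi$. Lemma 2 below allows $\rho=1$, so its upper bound applies to every such source with $\phi\ne0$, taking $h=\phi/\|\phi\|$. Our lower bounds need independent error in the outputs, and none of our results treats one-hot source labels directly.

**Finer rates.** Theorem 1 has a fixed additive error, so it does not give the decay rate of very small risks. Unregularized kernels other than the Laplace and polynomial kernels also remain open.

# Appendix

## A Review of Kernels and Gaussian Identities

Write $R\preceq R'$ if $R'-R$ is a positive semi-definite kernel. We use three standard facts [16].

- **(K1)** If $R(u,u')=\langle\phi(u),\phi(u')\rangle$, then $u\mapsto\langle F,\phi(u)\rangle$ has $R$-norm at most $\|F\|$.
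- **(K2)** If $0\preceq R\preceq R'$, then $\|\cdot\|_{R'}\le\|\cdot\|_R$, and the pointwise powers satisfy $R^l\preceq (R')^l$.
- **(K3)** If $R=\sum_ja_j\langle u,u'\rangle^j$ with $a_j\ge0$, then $\|f\|_R^2$ is the minimum of $\sum_j\|A_j\|^2/a_j$ over representations $f=\sum_j\langle A_j,u^{\otimes j}\rangle$. On a ball about the origin, the minimizers are the Taylor coefficients of $f$.

**Proof of (1).** Let $G$ be an independent standard Gaussian vector. Every nonconstant monomial in $Z+\mathrm iG$ has mean zero, so
$$P(Y)=\mathbb E_G\,b\big((Y+\mathrm iG)/\sqrt s\big).$$
The map $b\mapsto P$ is a degree-preserving bijection. Hermite expansion gives $\operatorname{Var}F(Z)=\sum_{l\ge1}\|\mathbb E\nabla^lF(Z)\|^2/l!$ for polynomials $F$. Since $\mathbb E\nabla^lP(\sqrt s\theta+Z)=s^{-l/2}\nabla^lb(\theta)$, (1) is the bias–variance decomposition given $(h,y)$. ∎

**The Laplace kernel.** Let $\omega=q/\|q\|$ and $t=\langle\omega,\omega'\rangle$. Then $K_L=e^{-\sqrt2}\exp(\sqrt2(1-\sqrt{1-t}))$. For $j\ge1$, the coefficient of $t^j$ in $1-\sqrt{1-t}$ is $\binom{2j}j4^{-j}/(2j-1)\ge j^{-3/2}/4$. Hence (compare [17])
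$$K_L=\sum_{j\ge0}\ell_jt^j,\qquad\ell_j\ge\tfrac1{12}(j+1)^{-3/2}. \tag{2}$$

**Truncation.** We extend $\|\cdot\|_*$ to power series. Let $b_{\le k}$ be the part of $b$ of degree at most $k$. Let $\mathcal E_{s,k}$ denote $\mathcal E_s$ with its sum restricted to $l\le k$.

**Lemma 1.** *Let $\rho<1$ and $\varrho=(3+\rho)/4$. If $\|b\|_*^2\le N$ and $s\ge16k/(1-\rho)^2$, then*
$$\mathcal E_s(b_{\le k})^{1/2}\le\mathcal E_{s,k}(b)^{1/2}+\frac{\sqrt N\varrho^{k+1}}{1-\varrho}.$$

*Proof.* Let $b_j=\langle B_j,\theta^{\otimes j}\rangle$ with $j>k$, and let $\|\theta\|^2\le\rho$. Using $l!\le k^l$,
$$\sum_{l=0}^k\frac{\|\nabla^lb_j(\theta)\|^2}{l!\,s^l}\le N\sum_{l=0}^k\binom jl^2\rho^{j-l}\Big(\frac ks\Big)^l\le N\big(\sqrt\rho+\sqrt{k/s}\big)^{2j}\le N\varrho^{2j}.$$
Sum over $j>k$ with Minkowski's inequality, and note that $\mathcal E_s(b_{\le k})=\mathcal E_{s,k}(b_{\le k})$. ∎

## B Proof of the Upper Bound in Theorem 1

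The proof relies on the following lemma.

**Lemma 2.** *Let $\rho\le1$, $\lambda>0$, and $\eta\in(0,1]$ with $\eta\rho<1$. If $b$ has degree at most $k$ and $1\le k^2\le c-1$, then*
$$\mathcal R(K_L,\lambda)\le\Big(1+\frac1\lambda\Big)^2\left[\frac{\mathcal E_{\eta(c-1)}(b)}{\sqrt{1-\eta\rho}}+\frac{33\lambda(k+1)^{3/2}\|b\|_*^2}n\right].$$

*Proof.* **Step 1: reduction to a comparison function.** We use a leave-one-out argument as in [18]. Fit on $n+1$ examples, with kernel matrix $\mathbf K$. The $i$th leave-one-out residual is the $i$th training residual divided by
$$\lambda[(\mathbf K+\lambda I)^{-1}]_{ii}\ge\frac\lambda{1+\lambda}.$$
The sum of squared training residuals is at most the objective at any function $g_W$. By exchangeability,
$$\mathcal R(K_L,\lambda)\le\Big(1+\frac1\lambda\Big)^2\Big[\mathbb E(y-g_W(q))^2+\frac\lambda n\mathbb E\|g_W\|_{K_L}^2\Big]. \tag{3}$$

Given $(x,y)$, the output $q$ is standard Gaussian. Let $\kappa=\mathbb E\|q\|$ and $\zeta=\|q\|-\kappa$. Gaussian concentration gives $\mathbb Ee^{t\zeta}\le e^{t^2/2}$ and $\kappa^2\ge c-1$. With $V$ an independent copy of $W$, define the real-valued function
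$$g_W(q)=\mathbb E_V\,b\Big(\frac{(W+\mathrm iV)^\top\omega}\kappa\Big)=\sum_{j\le k}\kappa^{-j}\langle A_j,\omega^{\otimes j}\rangle,\qquad A_j=\mathbb E_V(W+\mathrm iV)^{\otimes j}B_j .$$

**Step 2: its norm.** Write $\mathbb E\|A_j\|^2$ as the expected bilinear product of $(W+\mathrm iV)^{\otimes j}B_j$ and $(W+\mathrm iV')^{\otimes j}B_j$, with $V'$ another independent copy. In Wick's formula, pairs within one factor contribute zero. The remaining pairings are permutations $\pi$ of $j$ elements, and each contributes $c^{\mathrm{cycles}(\pi)}\|B_j\|^2$. Thus
$$\mathbb E\|A_j\|^2=c(c+1)\cdots(c+j-1)\|B_j\|^2\le e\,\kappa^{2j}\|B_j\|^2,$$
because $j(j+1)\le2(c-1)$. By (K3) and (2), $\mathbb E\|g_W\|_{K_L}^2\le33(k+1)^{3/2}\|b\|_*^2$.

**Step 3: its error.** Let $s=\eta\kappa^2$, let $P$ be as in (1), and put $Y=\sqrt\eta\,W^\top\omega+\sqrt{1-\eta}\,G'$ with $G'$ an independent standard Gaussian vector. Polynomials in $\sqrt{1-\eta}\,G'+\mathrm iG$ and in $\mathrm i\sqrt\eta\,G$ have equal expectations. Hence $g_W(q)=\mathbb E_{G'}P(Y)$, and Jensen's inequality gives
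$$\mathbb E(y-g_W(q))^2\le\mathbb E(y-P(Y))^2.$$

Given $(x,y,q)$, the vector $W^\top\omega$ has law $N(\|q\|h,\,I-hh^\top)$. So, given $(x,y)$, the vector $Y-\sqrt s\,h$ is standard Gaussian orthogonally to $h$. Its component along $h$ is independent of the rest and has the law of $\sqrt a\,\zeta+\sqrt{1-a}\,Z_1$, where $a=\eta\|h\|^2$ and $Z_1\sim N(0,1)$ is independent of $\zeta$. Now
$$\frac{(t-\sqrt a\zeta)^2}{1-a}=t^2-\zeta^2+\frac{(\zeta-\sqrt at)^2}{1-a}\ge t^2-2\sqrt a\,t\zeta+at^2 .$$
The density of that component at $t$, divided by the standard normal density, is therefore at most
$$(1-a)^{-1/2}\,\mathbb Ee^{\sqrt at\zeta-at^2/2}\le(1-\eta\rho)^{-1/2}.$$
By (1), $\mathbb E(y-P(Y))^2\le(1-\eta\rho)^{-1/2}\mathcal E_s(b)$. Substitute into (3) and use $s\ge\eta(c-1)$. ∎

*Proof of Theorem 1a.* Let $\eta=\min\{1,\varepsilon/(10\rho)\}$, $s=\eta(c-1)$ and $N=n/(C\log^{3/2}n)$. Choose $k=\lceil C_1\log n\rceil$, with $C_1=C_1(\rho,\varepsilon)$ large enough that $\sqrt n\varrho^{k+1}/(1-\varrho)\le\varepsilon/20$. For large $C$ we have $N\le n$, $k^2\le c-1$ and $s\ge16k/(1-\rho)^2$.

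Apply Lemma 1 to a near-minimizer for $\Phi(s,N)$. This gives $b$ of degree at most $k$ with $\|b\|_*^2\le N$ and $\mathcal E_s(b)\le\Phi(s,N)+\varepsilon/4$. For large $C$, the second term in the bracket of Lemma 2 is at most $\varepsilon/4$. Since $(1+\varepsilon/20)^2(1-\varepsilon/10)^{-1/2}\le1+\varepsilon/5$,
$$\mathcal R(K_L,20/\varepsilon)\le(1+\varepsilon/5)\big(\Phi(s,N)+\varepsilon/2\big)\le\Phi(s,N)+\varepsilon .$$
Finally, $s\ge c/C$. If $\rho\le\varepsilon/10$, then $s=c-1\ge(1-\varepsilon)c$, which gives the upper bound in part c. ∎

## C Proof of the Lower Bound in Theorem 1

For $\|\theta\|<1$, let $\mathbb E_\theta$ denote expectation over $(W,q)$ with $q=W\theta+\sqrt{1-\|\theta\|^2}\,\xi$. We average a predictor over the source tasks to obtain a function $b(\theta)$. The next two lemmas bound the derivatives of $b$ by the predictor's variance, and the coefficients of $b$ by the predictor's norm.

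**Lemma 3.** *Let $\|\theta\|^2\le\rho<1$, and let $F(W,q)$ satisfy $\mathbb E_\theta F^2<\infty$. Then $b(\theta')=\mathbb E_{\theta'}F$ is analytic near $\theta$, and*
$$\operatorname{Var}_\theta F\ge\sum_{l\ge1}\frac{\|\nabla^lb(\theta)\|^2}{l!\,\beta^l\,c(c+2)\cdots(c+2l-2)}.$$

*Proof.* The $c$ rows of $[W\,|\,q]$ are independent centered Gaussian vectors with covariance
$$\Sigma_\theta=\begin{pmatrix}I&\theta\\\theta^\top&1\end{pmatrix},\qquad\Sigma_\theta^{-1}=\frac1v\begin{pmatrix}vI+\theta\theta^\top&-\theta\\-\theta^\top&1\end{pmatrix},\qquad v=1-\|\theta\|^2.$$
For $\delta$ in a small ball, let $L_\delta$ be the likelihood ratio of $\theta+\delta$ to $\theta$. Put $M_\delta=\Sigma_\theta^{-1/2}(\Sigma_{\theta+\delta}-\Sigma_\theta)\Sigma_\theta^{-1/2}$. Gaussian integration gives
$$R(\delta,\delta'):=\mathbb E_\theta L_\delta L_{\delta'}=\det(I-M_\delta M_{\delta'})^{-c/2}=\exp\Big(\frac c2\sum_{j\ge1}\frac{\operatorname{tr}[(M_\delta M_{\delta'})^j]}j\Big).$$

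Expand the exponential. Each term is a positive multiple of a product of traces. A product of total exponent $l$ equals $\langle M_\delta^{\otimes l},\Pi M_{\delta'}^{\otimes l}\rangle$, where $\Pi$ permutes the $2l$ tensor indices. For any finite combination $U=\sum_i\alpha_iM_{\delta_i}^{\otimes l}$ we have $\langle U,\Pi U\rangle\le\|U\|^2$. Replacing each $\Pi$ by the identity therefore gives
$$R\preceq\big(1-\langle M_\delta,M_{\delta'}\rangle\big)^{-c/2}.$$
From the formula for $\Sigma_\theta^{-1}$,
$$\langle M_\delta,M_{\delta'}\rangle=\frac2v\langle\delta,\delta'\rangle+\frac4{v^2}\langle\theta,\delta\rangle\langle\theta,\delta'\rangle\preceq2\beta\langle\delta,\delta'\rangle .$$
By (K2),
$$R\preceq R^+:=(1-2\beta\langle\delta,\delta'\rangle)^{-c/2}=\sum_{l\ge0}\frac{\beta^l\,c(c+2)\cdots(c+2l-2)}{l!}\langle\delta,\delta'\rangle^l .$$
Since $b(\theta+\delta)=\mathbb E_\theta FL_\delta$, (K1) and (K2) give $\|b(\theta+\cdot)\|_{R^+}^2\le\mathbb E_\theta F^2$. Evaluate this norm by (K3), with Taylor coefficients $\nabla^lb(\theta)/l!$, and subtract the term $b(\theta)^2$. ∎

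**Lemma 4.** *If $K$ is admissible and $\mathbb E\|g_W\|_K^2\le N$, then $b(\theta)=\mathbb E_\theta\,g_W(q)$ is a power series on the open unit ball with $\|b\|_*^2\le N$.*

*Proof.* We have $b(\theta)=\mathbb E_W\langle g_W,\mathbb E_\xi K(\cdot,q)\rangle_K$. By (K1), $b$ has squared norm at most $N$ for the kernel $\bar K(\theta,\theta')=\mathbb EK(q,q')$, where $q,q'$ share $W$ and have independent errors. These vectors are standard Gaussian with cross-covariance $\langle\theta,\theta'\rangle I_c$.

Let $(f_i)$ be an orthonormal basis of the Hilbert space of $K$, and let $\Pi_j$ be the projection onto Hermite polynomials of degree $j$ in Gaussian $L^2$. Mehler's formula gives
$$\bar K(\theta,\theta')=\sum_i\mathbb Ef_i(q)f_i(q')=\sum_ja_j\langle\theta,\theta'\rangle^j,\qquad a_j=\sum_i\|\Pi_jf_i\|_{L^2}^2 .$$
Since $\sum_ja_j=\mathbb EK(q,q)\le1$, (K3) gives $\|b\|_*^2\le\|b\|_{\bar K}^2\le N$. ∎

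*Proof of Theorem 1b.* **Step 1: the norm of the fitted function.** If $\mathbf K$ is the training kernel matrix, then
$$\|\hat g\|_K^2\le\frac{\sum_iy_i^2}{\lambda+\lambda_{\min}(\mathbf K)}.$$
For $\lambda\ge\varepsilon$ this has expectation at most $n/\varepsilon$.

Now let $K=K_L$ and $\lambda\ge0$. Given the inputs, two distinct outputs $q_i,q_{i'}$ are standard Gaussian with a correlation $t$ satisfying $|t|\le\rho$. The part of $q_{i'}$ orthogonal to $q_i$ has squared norm distributed as $(1-t^2)\chi^2_{c-1}$, while $\|q_{i'}\|^2\sim\chi_c^2$. By chi-squared tail bounds, the event
$$\Omega=\big\{\langle\omega_i,\omega_{i'}\rangle^2\le1-(1-\rho^2)/4\ \text{ for all }i\ne i'\big\}$$
fails with probability at most $2n^2e^{-c_0c}\le\varepsilon/2$, for an absolute constant $c_0>0$ and large $C$.

On $\Omega$, Gershgorin's theorem gives $(\langle\omega_i,\omega_{i'}\rangle^j)_{i,i'}\succeq I/2$ for all $j\ge j_0$, where $j_0=O_\rho(\log n)$. The other entrywise powers are positive semi-definite. By (2), $\lambda_{\min}(\mathbf K)\ge\frac12\sum_{j\ge j_0}\ell_j$, which is at least a constant times $\log^{-1/2}n$. Replacing $\hat g$ by zero outside $\Omega$ increases the risk by at most $\varepsilon/2$.

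In both cases, let $g_W$ be the conditional expectation of the resulting function given $W$. By Jensen's inequality, for some $C_0=C_0(\rho,\varepsilon)$,
$$\mathbb E\|g_W\|_K^2\le N:=C_0n\log^{1/2}n,\qquad\mathbb E(y-g_W(q))^2\le\mathcal R(K,\lambda)+\varepsilon/2 .$$

**Step 2: conversion to a denoiser.** Let $b(\theta)=\mathbb E_\theta\,g_W(q)$. Lemma 4 gives $\|b\|_*^2\le N$. Choose $k=O_{\rho,\varepsilon}(\log n)$ so that the error term in Lemma 1 is at most $\varepsilon/4$, and let $s=\beta(c+2k)$. For large $C$ we have $c\ge16k/\varepsilon$, so Lemma 1 applies. Conditioning on $(x,y)$ and using Lemma 3,
$$\mathbb E(y-g_W(q))^2=\mathbb E(y-b(h))^2+\mathbb E\operatorname{Var}_h g_W(q)\ge\mathcal E_{s,k}(b).$$

Let $Q$ be either $\Phi(s,N)$ or $\mathrm{MMSE}_{\le k}(s)$. Then $Q\le\min\{1,\mathcal E_s(b_{\le k})\}$, so
$$\sqrt Q\le\sqrt{\mathcal R(K,\lambda)+\varepsilon/2}+\varepsilon/4 .$$
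This implies $\mathcal R(K,\lambda)\ge Q-\varepsilon$, and part b follows by monotonicity. If $\rho\le\varepsilon/10$, then $s\le(1+0.4\varepsilon)(1+\varepsilon/8)c\le(1+\varepsilon)c$, which completes part c. ∎

## D Proof of Theorem 2

For the lower bound, we may assume the coefficients of $g_W$ are bounded. Indeed, we can set $g_W=0$ when they exceed a threshold and then let the threshold grow. Only even powers of $\sqrt{1-\|\theta\|^2}$ survive the expectation over $\xi$, so $b(\theta)=\mathbb E_\theta\,g_W(q)$ is a polynomial of degree at most $k$. The bias–variance decomposition and Lemma 3 give $\mathbb E(y-g_W(q))^2\ge\mathcal E_{\beta(c+2k)}(b)$.

For the upper bound, let $v_i$ be the $i$th row of $W$ multiplied by the $i$th coordinate of $q$. Given $(x,y)$, the $v_i$ are independent with mean $h$ and covariance $I+hh^\top\preceq(1+\rho)I$. Write $(c)_j=c(c-1)\cdots(c-j+1)$. For $b$ of degree at most $k$, the U-statistic
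$$g_W(q)=\sum_{j\le k}\frac1{(c)_j}\sum_{i_1,\dots,i_j\text{ distinct}}\langle B_j,v_{i_1}\otimes\dots\otimes v_{i_j}\rangle$$
has degree at most $k$ in $q$. Substituting $v_i=h+\bar v_i$ gives
$$g_W(q)=b(h)+\sum_{l=1}^k\frac1{(c)_l}\sum_{i_1<\dots<i_l}\langle\nabla^lb(h),\bar v_{i_1}\otimes\dots\otimes\bar v_{i_l}\rangle .$$
The summands are centered and uncorrelated. The conditional variance is therefore at most $\sum_{l\ge1}(1+\rho)^l\|\nabla^lb(h)\|^2/(l!\,(c)_l)$. Since $(c)_l\ge(c-k)^l$, the risk is at most $\mathcal E_{(c-k)/(1+\rho)}(b)$. ∎

## E Proof of Corollary 1

**Part a.** We use a polynomial indexed by a graph, as is common for tensor estimation [19]. Let $k=2m-1$. On the vertices $\{0,\dots,k\}$, arranged in a cycle, take $p$ perfect matchings: $\lfloor p/2\rfloor$ copies of each of the two matchings that form the cycle, and the antipodal matching if $p$ is odd. For $m=1$ these are $p$ parallel edges.

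At least $p$ edges leave every nonempty proper set of vertices. Indeed, the copies of the cycle contribute at least $2\lfloor p/2\rfloor$. If $p$ is odd and no antipodal edge leaves, the set is invariant under the half-turn, and they contribute at least $2(p-1)\ge p$.

There are $D^m$ ways to label the edges by $\{1,\dots,r\}$. Under a labeling, vertex $v$ reads a multi-index $I_v$ from its $p$ edges. Every edge has two ends, so $\prod_v\chi_{I_v}=1$. Define
$$b(\theta)=\alpha\sum_{\text{labelings}}T_{I_0}\prod_{v=1}^k\theta_{I_v},\qquad\alpha=(D/\rho)^{k/2}D^{1-m}.$$
Then $b(h)=y$. A labeling is determined by $I_1,\dots,I_k$, and symmetrization does not increase norms. Hence $\|b\|_*^2\le\alpha^2D^{m-1}=\rho^{-k}D^m$.

The tensor $\nabla^lb(h)$ is a sum of $(k)_l$ tensors, one for each ordered set $A$ of $l$ nonzero vertices. Let $e$ be the number of edges that meet $A\cup\{0\}$. Up to sign, the entry of the tensor for $A$ at $(I_v)_{v\in A}$ is
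$$\alpha(\rho/D)^{(k-l)/2}D^mr^{-e}\sum_{I_0\text{ consistent with }(I_v)_{v\in A}}T_{I_0}\chi_{I_0}.$$
Each $I_0$ is consistent with $r^{e-p}$ tuples, and the $\chi_I$ are orthonormal. The mean squared norm of this tensor is therefore $\rho^{-l}D^{l+1}r^{-e}$.

If $l=k$, then $e=pm$. If $l<k$, the cut bound gives $2e\ge p(l+1)+p$. Thus
$$\mathcal E_s(b)=O\Big(\sum_{l=1}^{k-1}\frac{D^{l/2}}{s^l}+\frac{D^m}{s^{2m-1}}\Big).$$
This tends to zero for $s=c/C$, since $\gamma>m/(2m-1)>1/2$. As $\nu>m$, the polynomial $b$ is eventually feasible in Theorem 1a for every $\varepsilon$. Hence $\mathcal R^\star\to0$.

**Parts b and c.** We truncate the cumulant expansion of [8]. Let $(h',y')$ be an independent copy of $(h,y)$, and put $\mu_j=\mathbb E(\langle h,h'\rangle/\rho)^j$. The normalized overlap is a product of $p$ independent averages of $r$ signs. So $\mu_j=0$ for odd $j$, and
$$\mu_{2i}\le(2i)^{pi}D^{-i},\qquad\mu_i\mu_j\le\mu_{i+j},\qquad\mu_j\le\mu_{2i}\ \text{ for }j\ge2i .$$
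By sign symmetry, $\mathbb E[\chi_I\chi'_{I'}\langle h,h'\rangle^j]$ vanishes for $I\ne I'$. By permutation symmetry it is the same for all $I=I'$. It follows that
$$\|\mathbb Eh^{\otimes j}\|^2=\rho^j\mu_j,\qquad\|\mathbb E\,yh^{\otimes j}\|^2=\mathbb E[yy'\langle h,h'\rangle^j]=\rho^j\mu_{j+1}.$$

Define symmetric tensors $\Gamma_l$ recursively by
$$\mathbb E\,yh^{\otimes j}=\sum_{l=0}^j\binom jl\operatorname{Sym}\big(\Gamma_l\otimes\mathbb Eh^{\otimes(j-l)}\big).$$
Then $\Gamma_0=0$. Induction, using $\mu_{l+1}\mu_{j-l}\le\mu_{j+1}$, gives $\|\Gamma_l\|\le2^l\,l!\,(\rho^l\mu_{l+1})^{1/2}$.

Let $m\ge1$ now be any integer, and put $k=2m-2$. For every polynomial $b$,
$$\mathbb E\,yb(h)=\sum_{l=1}^k\frac{\langle\Gamma_l,\mathbb E\nabla^lb(h)\rangle}{l!}+\sum_{j>k}\langle\Lambda_j,B_j\rangle,$$
where
$$\Lambda_j=\mathbb E\,yh^{\otimes j}-\sum_{l\le k}\binom jl\Gamma_l\otimes\mathbb Eh^{\otimes(j-l)},\qquad\|\Lambda_j\|\le3(2j)^k(\rho^j\mu_{2m})^{1/2}.$$
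If $\mathcal E_s(b)\le1$ and $\|b\|_*^2\le N$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,yb(h)\le\Big(\sum_{l=1}^k\frac{s^l\|\Gamma_l\|^2}{l!}\Big)^{1/2}+\Big(N\sum_{j>k}\|\Lambda_j\|^2\Big)^{1/2}.$$
Only odd $l=2i-1$ contribute, and $\sum_jj^{2k}\rho^j\le(2k)!/(1-\rho)^{2k+1}$. Since $\mathcal E_s(b)\ge1-2\mathbb E\,yb(h)$, there is $L=L(p,\rho)$ such that
$$1-\Phi(s,N)\le2\Big(\sum_{i=1}^{m-1}(Li)^{Li}\frac{s^{2i-1}}{D^i}\Big)^{1/2}+2\Big((Lm)^{Lm}\frac N{D^m}\Big)^{1/2}. \tag{4}$$

Take $s=Cc$ and $N=Cn\log^{1/2}n$. In part b, use the $m$ of the corollary. Then $\gamma(2i-1)<i$ for $i<m$, and $\nu<m$, so (4) tends to zero.

In part c, $s^2/D\le D^{-\delta}$ eventually, for some $\delta\in(0,1)$. Take $m=\lceil D^a\rceil$, with $a<\gamma/2$ so small that $(Lm)^L\le D^{\delta/2}$ eventually. The first sum in (4) is at most $\sum_{i\ge1}D^{-\delta i/2}$. The second bracket is at most $ND^{-m/2}$. Both tend to zero for $n\le\exp(D^a)$, and $c\ge C\log^2n$ eventually.

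In both cases, apply Theorem 1b and let $\varepsilon\to0$. Finally, $\mathcal R^\star\le1$, as is seen by letting $\lambda\to\infty$. ∎

## F Proof of Corollary 2

Fix an odd $k>1/\gamma$. For $N\le D$, let $M=\lfloor\rho^kN\rfloor$ and $b(\theta)=\rho^{-k/2}\sum_{i\le M}t_i\theta_i^k$. Then $\|b\|_*^2\le N$ and $b(h)=y\mathbf 1\{J\le M\}$. Moreover, $\|\nabla^lb(h)\|^2$ is $O(1)$ for $l<k$ and $O(D)$ for $l=k$. Hence
$$\Phi(c/C,N)\le\mathbb P(J>\rho^kN)+o(1).$$

Conversely, let $N$ be arbitrary, let $\|b\|_*^2\le N$, and put $b_i=\frac12[b(\sqrt\rho e_i)-b(-\sqrt\rho e_i)]$. The Cauchy–Schwarz inequality, applied to the diagonal entries of the $B_j$, gives $\sum_ib_i^2\le N/(1-\rho)$. With $\pi_i=\mathbb P(J=i)$ and $M=\lceil N\rceil$,
$$\mathcal E_s(b)\ge\sum_{i>M}\pi_i(t_i-b_i)^2\ge\mathbb P(J>M)-2\Big(\frac N{1-\rho}\sum_{i>M}\pi_i^2\Big)^{1/2}=\mathbb P(J>M)-O\Big(\frac1{\log D}\Big).$$
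For both values of $N$ in Theorem 1, the tail probabilities above equal $1-\log n/\log D+o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎

## G Proof of Proposition 1

Let $\Psi$ be the matrix of source features, with blocks $\Psi_1\in\mathbb R^{D\times n_s}$ and $\Psi_2\in\mathbb R^{d\times n_s}$. It has full row rank with probability tending to one. In that case
$$\hat f_s(x)=(W+E_1)h_0+E_2z,$$
where, given $\Psi$, the rows of $[E_1\,|\,E_2]$ are independent $N(0,\tau^2(\Psi\Psi^\top)^{-1})$ vectors.

Let $\Pi_i$ project onto the orthogonal complement of the row space of $\Psi_i$. The diagonal blocks of $(\Psi\Psi^\top)^{-1}$ are $(\Psi_1\Pi_2\Psi_1^\top)^{-1}$ and $(\Psi_2\Pi_1\Psi_2^\top)^{-1}$. The matrix limits below are in probability.

The projection $\Pi_2$ is uniformly distributed, has rank $n_s-d$, and is independent of $\Psi_1$. So $\Psi_1\Pi_2\Psi_1^\top/n_s\to(1-1/S)\,\mathbb Eh_0h_0^\top$, and $E_1\to0$.

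The second block is inverse Wishart with $n_s-D$ degrees of freedom. Its trace tends to $1/(S-1)$ and its Frobenius norm tends to zero. Hence $E_2E_2^\top\to\varsigma^2I_c$, where $\varsigma^2=\tau^2/(S-1)$.

Condition on $W,E_1,E_2$ and on $(h_0,y)$ for the $n$ training examples and the test example. The outputs are then independent Gaussian vectors. The total variation distance of each from $N(Wh_0,\varsigma^2I_c)$ tends to zero in probability, uniformly in $W$ and $h_0$. The test loss is at most $2y^2+2\sum_iy_i^2/\lambda$ whatever the outputs are. By dominated convergence, the risk converges to the risk with outputs $Wh_0+\varsigma\xi$.

Multiplying these outputs by $\sqrt\rho=(1+\varsigma^2)^{-1/2}$ leaves $K_L$ unchanged and gives Definition 1. ∎
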